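# A note on the optimal relaxation time of reversible NNI and SPR chains for uniform rooted phylogenetic trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Markov chains on phylogenetic trees usually move by nearest neighbor interchange (NNI) or by subtree prune and regraft (SPR), with the move chosen uniformly. We determine how much can be gained by choosing it in any other way. Consider the reversible chains with uniform stationary distribution on rooted binary trees with $n$ labelled leaves that make at most one SPR move, of radius at most $r$, per step. We prove that their smallest relaxation time is of order $n+(n\log n)/r^2$, uniformly in $r\ge1$. For NNI moves ($r=1$) the optimal order $n\log n$ is attained by an explicit chain, which weights each move by the logarithm of a multinomial coefficient. The uniform choice of NNI move gives order at least $n^{3/2}$.

*Keywords:* Markov chains; Phylogenetic trees; Relaxation time; Fastest mixing chain; Distinguished paths

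## 1. Introduction

The ancestry of a group of species is commonly summarized by a rooted binary tree whose leaves are the species. Bayesian methods explore the set of such trees with a Markov chain that makes one small rearrangement at each step. The designer of the chain decides how far a subtree may travel in one step and how often each rearrangement is proposed. Even for the uniform distribution, it is natural to ask what the best choice achieves.

Earlier analyses concern chains whose moves are chosen uniformly. Aldous (2000) and Schweinsberg (2002) show that moving a random leaf to a random edge has relaxation time of order $n^2$, and Féray and Teyssier (2026) obtain the same order for the mixing time. Spade, Herbei and Kubatko (2014) study an NNI chain and an SPR chain on rooted trees and give polynomial upper bounds on both relaxation times. For uniformly chosen NNI moves, Aldous (2003) points out an obstruction at order $n^{3/2}$. For the planar analogue, the flip chain on triangulations of a polygon, Eppstein and Frishberg (2023) and Alev et al. (2026) give upper bounds of order $n^3$ and $n^{5/2}$, up to logarithmic factors.

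Boyd, Diaconis and Xiao (2004) pose the general problem of finding the symmetric chain on a given graph with the largest spectral gap. Roch (2005) and Olesker-Taylor and Zanetti (2021) bound the optimum in terms of the geometry of the graph. We know of no earlier solution of this problem on a phylogenetic tree space.

In this note we solve it, up to constant factors, for a family of graphs running from NNI to unrestricted SPR. With regrafting radius $r$, the best relaxation time for the uniform distribution is of order $n+(n\log n)/r^2$. Thus changing only the choice of target node in the NNI chain of Spade et al. (2014) reduces its relaxation time to order $n\log n$, and no symmetric NNI chain does better. A linear relaxation time is possible exactly when $r$ is at least of order $\sqrt{\log n}$. The lower bound uses a variant of a statistic of Fill, Janson and Wagner (2023). Most of the work goes into constructing chains that attain it.

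## 2. Background and notation

Let $\mathsf T_n$ be the set of rooted binary trees with leaf set $[n]=\{1,\dots,n\}$. It has $c_n=(2n-3)!!$ elements. Each tree has a *root edge* above its root, and hence $2n-1$ edges. Throughout, $T$ is a uniform random tree. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive absolute constants, and $\lesssim_K$ hides a constant depending only on $K$.

An NNI move has a *target*, which is an internal node other than the root. Let $A,B$ be the subtrees at its children and $C$ the subtree at its sibling. The move replaces $((A,B),C)$ by $((A,C),B)$ or $((B,C),A)$. We call $A,B,C$ the *three subtrees* of the move. They are determined by the two trees that the move joins.

An SPR move prunes a subtree and suppresses its parent, which merges two edges into an edge $e$. It then regrafts the subtree onto an edge $e'$ of the remaining tree. Its *radius* is the distance from $e$ to $e'$, where edges sharing a node are at distance one. The moves of radius one are the NNI moves, and a move of radius $r$ is a sequence of $r$ NNI moves. (Spade et al. also allow the remaining tree to be grafted inside the pruned subtree. We do not include such moves.)

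Let $\mathcal P_{n,r}$ be the set of symmetric transition matrices on $\mathsf T_n$ whose steps either hold or make an SPR move of radius at most $r$. Symmetry is equivalent to reversibility with respect to the uniform distribution. For a symmetric nonnegative matrix $\kappa$, put

$$\mathcal E_\kappa(f)=\frac1{c_n}\sum_{\{x,y\}}\kappa(x,y)\,|f(x)-f(y)|^2 .$$

The relaxation time of $\mathbf P\in\mathcal P_{n,r}$, with second largest eigenvalue $\lambda_2$, is

$$\tau(\mathbf P)=\frac1{1-\lambda_2}=\sup_f\frac{\operatorname{Var}f(T)}{\mathcal E_{\mathbf P}(f)}. \tag{1}$$

The supremum may be taken over nonconstant real or complex functions. The chains we construct hold with probability at least $1/2$, so they have no negative eigenvalues.

Once a target is chosen, the NNI chain of Spade et al. holds with probability $1/2$ and makes each of the two moves with probability $1/4$. Their target is uniform, and we denote their matrix by $\mathbf P_{\rm u}$. To a target whose three subtrees have $a,b,c$ leaves, and to each of its two moves, we assign the weight

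$$w=\log\frac{(a+b+c)!}{a!\,b!\,c!}.$$

The *weighted NNI chain* $\mathbf P_w$ chooses each target with probability $w/(3\log n!)$ and then proceeds in the same way. With the remaining probability it holds.

**Lemma 1.** *The chain $\mathbf P_w$ is well defined and belongs to $\mathcal P_{n,1}$. For NNI neighbors $x,y$, we have $\mathbf P_w(x,y)=w(x,y)/(12\log n!)$.*

*Proof.* To an internal node whose children have $a$ and $b$ descendant leaves, assign the value $\log\binom{a+b}{a}$. These values telescope to $\log n!$. The weight of a target is its own value plus that of its parent, so the weights sum to at most $3\log n!$. A move and its reverse have the same three subtrees, which gives symmetry. ∎

**Theorem 1.** *Uniformly over integers $n\ge4$ and $r\ge1$,*

$$\min_{\mathbf P\in\mathcal P_{n,r}}\tau(\mathbf P)\asymp n+\frac{n\log n}{r^2}.$$

**Theorem 2.** *For $n\ge4$, the weighted NNI chain satisfies $\tau(\mathbf P_w)\asymp n\log n$.*

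## 3. A lower bound for every chain

Write $|v|$ for the number of leaves below a node $v$. Fill et al. (2023) show that the sum of purely imaginary powers of the subtree sizes in a conditioned Galton–Watson tree has variance of order $n\log n$. The following variant has a short direct proof.

**Lemma 2.** *There is a bounded complex sequence $\phi$ such that $F(T)=\sum_{v\text{ internal}}\phi(|v|)$ satisfies $\operatorname{Var}F\gtrsim n\log n$ for all large $n$.*

*Proof.* The sequence $q_m=c_m/(2^mm!)$ is decreasing and equals $(4\pi)^{-1/2}m^{-3/2}(1+O(1/m))$. In a uniform tree with $m$ leaves, the smaller subtree at the root has $b$ leaves with probability $p_m(b)=q_bq_{m-b}/q_m$, halved when $b=m/2$. Hence, for $b\le m/2$,

$$p_m(b)\asymp b^{-3/2},\qquad p_m(b)=(4\pi)^{-1/2}b^{-3/2}\bigl(1+O(1/b+b/m)\bigr).$$

Let $\mu(m)=m^{1/2+\mathrm i}$, where $\mathrm i^2=-1$. With $b$ drawn from $p_m$, put

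$$Z_m=\mu(b)+\mu(m-b)-\mu(m)=\mu(b)+O(b/\sqrt m),\qquad \phi(m)=\mathbb EZ_m.$$

Then $\phi(m)=(4\pi)^{-1/2}\sum_{b\le m/2}b^{-1+\mathrm i}+O(1)$, which is bounded by comparison with an integral.

The event $b=1$ has probability $\gtrsim1$, and on it $|Z_m|\lesssim1$. For a small fixed $\eta>0$ and large $m$, the event $\eta m\le b\le2\eta m$ has probability $\gtrsim m^{-1/2}$, and on it $|Z_m|\ge\sqrt b/2$. Therefore $\operatorname{Var}Z_m\gtrsim\sqrt m$ for large $m$.

For an internal node $v$ with children $v_1,v_2$, let $Z_v=\mu(|v_1|)+\mu(|v_2|)-\mu(|v|)$. The sum of all $Z_v$ is the constant $n-\mu(n)$. When the splits are exposed from the root downwards, the variables $Z_v-\phi(|v|)$ are martingale differences. Thus $\operatorname{Var}F=\sum_m s_m\operatorname{Var}Z_m$, where $s_m$ is the expected number of nodes with $|v|=m$. For $m\le n/2$,

$$s_m=\binom nm\frac{c_mc_{n-m+1}}{c_n}=2(n-m+1)\frac{q_mq_{n-m+1}}{q_n}\gtrsim nm^{-3/2}.$$

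Summing over $m$ completes the proof. ∎

*Proof of the lower bounds in Theorems 1 and 2.* An NNI move changes $|v|$ only at its target. So $\mathcal E_{\mathbf P}(F)\lesssim r^2$ for every $\mathbf P\in\mathcal P_{n,r}$, and (1) gives $\tau(\mathbf P)\gtrsim(n\log n)/r^2$ for large $n$.

Next let $X$ count the cherries, that is, the pairs of sibling leaves (see McKenzie and Steel, 2000). Contracting cherries gives $\mathbb EX=\binom n2c_{n-1}/c_n$ and $\mathbb EX(X-1)=\binom n2\binom{n-2}2c_{n-2}/c_n$. It follows that

$$\operatorname{Var}X=\frac{n(n-1)(n-2)(n-3)}{2(2n-3)^2(2n-5)}\asymp n .$$

An SPR move changes $X$ by at most two, so $\tau(\mathbf P)\gtrsim n$ for all $n\ge4$. This also covers the finitely many $n$ omitted above. ∎

## 4. Chains that attain the bound

We decompose the variance along a martingale, in the spirit of Lu and Yau (1993). Each increment describes how one piece of the tree splits into three. We cut that piece into a large but fixed number of parts and rearrange them along distinguished paths (Diaconis and Stroock, 1991). This controls the increment up to a small multiple of a few later increments, and these errors can be absorbed. All functions in this section are real.

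### 4.1. Skeletons and segments

The *$k$-skeleton* of a tree is its restriction to $[k]$, with the root edge kept. Each of its $2k-1$ edges corresponds to a path in the full tree. The *segment* of the edge is the list $(D_1,\dots,D_\ell)$ of subtrees hanging from the interior of this path, from top to bottom. The *length* of the segment is $\ell$, and its *bag* is the set of its leaves. We identify a segment with the tree $(D_1,(D_2,\dots,(D_\ell,*)))$, where the extra leaf $*$ stands for everything below it. Decompositions of this kind are used by Forman et al. (2020).

Let $\mathcal F_k$ be generated by the $k$-skeleton of $T$ and the bags of its edges. These σ-fields increase, $\mathcal F_1$ is trivial, and $\mathcal F_n$ determines $T$. Passing from $\mathcal F_k$ to $\mathcal F_{k+1}$ splits the segment containing $k+1$ into three. Since a tree is specified by its skeleton and segments, we have two facts.

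- Given $\mathcal F_k$, the segments are independent, and each is uniform among the segments with its bag.
- Given the skeleton, bags $(\beta_e)$ have probability proportional to $\prod_e(2|\beta_e|-1)!!$. So the leaves outside $[k]$ choose their edges by a Pólya urn with initial weights 1 and reinforcement 2.

A uniform tree can be grown by attaching each new leaf to a uniform edge (Rémy, 1985). When the bag has $i$ leaves, this increases $\ell$ by one with probability $(\ell+1)/(2i+1)$. For a bag of size $m$, induction gives

$$\mathbb E[(\ell+1)\cdots(\ell+p)]=p!\prod_{i=0}^{m-1}\Bigl(1+\frac p{2i+1}\Bigr). \tag{2}$$

In particular, $\mathbb E\ell^4\lesssim(m+1)^2$.

### 4.2. An inequality for one split

In this subsection $T$ is uniform on $\mathsf T_N$ and, until Lemma 5, $N\ge K\ge3$. The $K$-skeleton has a root edge, $K$ pendant edges and $K-2$ *inner* edges. Number the inner edges at random, and call the resulting numbered skeleton $\alpha$. Its edges are indexed by a fixed set $I$ of size $2K-1$. Let $\beta=(\beta_e)_{e\in I}$ be the bags. Then $\alpha$ is uniform and independent of $\beta$. Norms below are $L^2$ norms.

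**Lemma 3.** *There are numbers $\varepsilon_K\lesssim K^{-1/5}$, independent of $N$, such that every $\mathcal F_2$-measurable $g$ with mean zero satisfies $\|\mathbb E[g\mid\beta]\|^2\le\varepsilon_K\|g\|^2$.*

*Proof.* We may assume $N>K$, since otherwise $\beta$ is constant. Cutting $\alpha$ at the most recent common ancestor of leaves 1 and 2 divides $I$ into classes $I_0,I_1,I_2$. They contain, respectively, the root edge and the pendant edges of 1 and 2. If $I_i$ contains $k_i$ of the pendant edges of $3,\dots,K$, then it also contains exactly $k_i$ inner edges.

Let $Y\in\{0,1,2\}^{N-K}$ record the class of the edge chosen by each leaf outside $[K]$. For fixed $\alpha$, the variable $g=g(\alpha,\beta)$ is a function of $Y$.

Take an independent copy $\alpha'$, and define $I'_j,k'_j,Y'$ from $\alpha'$ and the same $\beta$. For fixed $\alpha,\alpha'$, let $\rho(\alpha,\alpha')$ be the largest correlation between a function of $Y$ and a function of $Y'$. Put $V(\alpha)=\operatorname{Var}_\beta g(\alpha,\beta)$. Since $\mathbb Eg=0$ and $\rho$ is symmetric,

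$$
\begin{aligned}
\|\mathbb E[g\mid\beta]\|^2&=\mathbb E_{\alpha,\alpha'}\operatorname{Cov}_\beta\bigl(g(\alpha,\beta),g(\alpha',\beta)\bigr)\\
&\le\mathbb E_{\alpha,\alpha'}\Bigl[\rho\,\frac{V(\alpha)+V(\alpha')}2\Bigr]\le\|g\|^2\max_\alpha\mathbb E_{\alpha'}\rho(\alpha,\alpha').
\end{aligned}\tag{3}
$$

We bound $\rho$ by the contraction argument of Chen (1998). Fix $\alpha,\alpha'$, and set

$$p_i=\frac{k_i}{K-2},\qquad p_{ij}=\frac{|I_i\cap I'_j|}{|I'_j|},\qquad \delta=\sum_{i,j}\Bigl(|p_{ij}-p_i|+|I'_j|^{-1/2}\Bigr).$$

Given $Y'$, the leaves choose their edges by three independent Pólya urns, one on each $I'_j$. In urn $j$, the fraction of the weight lying in $I_i$ is a martingale started at $p_{ij}$. Its variance is at most that of its beta limit, which is at most $1/(2|I'_j|)$.

Consider two values of $Y'$ that differ at one leaf. By exchangeability, that leaf may be drawn last. All other leaves can then be coupled to choose the same edges under both conditionings. By the preceding paragraph, the last leaf can be coupled so that its coordinate of $Y$ differs with probability at most $\delta$.

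Let $Qh(y')=\mathbb E[h(Y)\mid Y'=y']$, and let $\operatorname{Lip}h$ be the largest change in $h$ caused by changing one coordinate. The coupling gives $\operatorname{Lip}(Qh)\le\delta\operatorname{Lip}h$. With the roles of $Y$ and $Y'$ exchanged, it gives $\operatorname{Lip}(Q^*h)\le\operatorname{Lip}h$. Now $\rho^2$ is an eigenvalue of $Q^*Q$ with a nonconstant eigenfunction, so $\rho^2\le\delta$.

It remains to average over $\alpha'$. Given $k'_j=k$, the class $I'_j$ consists of one fixed edge, a uniform $k$-subset of the pendant edges of $3,\dots,K$, and a uniform $k$-subset of the inner edges. In both populations, the fraction lying in $I_i$ is $p_i$. The hypergeometric variance therefore gives

$$\mathbb E\bigl[\,|p_{ij}-p_i|\bigm| k'_j=k\bigr]\lesssim(k+1)^{-1/2}.$$

Also $k'_j$ is beta-binomial with $K-2$ trials and parameters $(1/2,1)$. In terms of rising factorials,

$$\Pr(k'_j=k)=\frac{(1/2)_k}{k!}\,\frac{(K-2)!}{(3/2)_{K-2}}\lesssim\frac1{\sqrt{(k+1)K}}.$$

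Thus $\mathbb E_{\alpha'}\delta\lesssim K^{-1/2}\log K$ for every $\alpha$. Hence $\mathbb E_{\alpha'}\rho\lesssim K^{-1/5}$, and (3) proves the lemma. ∎

The next lemma transports one conditional distribution to another along paths whose length is controlled only on average. The same idea underlies the transport flows of Chen et al. (2025) and Alev et al. (2026).

**Lemma 4.** *For each $r\ge1$ there is a symmetric nonnegative matrix $\kappa$ on $\mathsf T_N$, supported on SPR moves of radius at most $r$, such that for every $f$, with $\bar f=\mathbb E[f\mid\mathcal F_K]$,*

$$\|\bar f-\mathbb E[\bar f\mid\beta]\|^2\le\mathcal E_\kappa(f).$$

*Moreover:*

*(i) every row sum of $\kappa$ is $\lesssim_K1+N/r^2$;*

*(ii) if $r=1$, then $\kappa$ vanishes on a move unless at least two of its three subtrees meet $[K]$.*

*Proof.* Let NNI moves act on numbered skeletons, with the edge above each node keeping its number. This action is connected. Indeed, every tree can be brought to a fixed caterpillar by NNI moves. The numbers on two consecutive inner edges can then be exchanged by the pentagon of moves (compare Bose et al., 2018)

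$$(AB,ABC)\to(BC,ABC)\to(BC,BCD)\to(CD,BCD)\to(CD,AB)\to(ABC,AB).$$

Here we start from $(((A,B),C),D)$ and list the leaf sets below the two edges. The Poincaré inequality on this finite connected graph gives

$$\|\bar f-\mathbb E[\bar f\mid\beta]\|^2\lesssim_K\mathbb E\sum_\gamma\bigl(\bar f(\alpha,\beta)-\bar f(\gamma\alpha,\beta)\bigr)^2, \tag{4}$$

where $\gamma$ runs over the NNI moves of the skeleton.

*The paths.* Fix a skeleton in $\mathsf T_K$ and one of its moves $\gamma$. Let $x$ be a tree with this skeleton, and let $(D_1,\dots,D_\ell)$ be the segment above the target. Below the skeleton parent of the target, $x$ consists of a path that ends in a subtree $A$ and carries the list of subtrees

$$(C,D_1,\dots,D_\ell,B).$$

Here $A,B,C$ all meet $[K]$, and $\gamma$ exchanges the skeletons of $B$ and $C$. Let $\gamma x$ be obtained from $x$ by exchanging $B$ and $C$. Every edge keeps its segment, so

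$$\bar f(\alpha,\beta)-\bar f(\gamma\alpha,\beta)=\mathbb E[f(T)-f(\gamma T)\mid\alpha,\beta]. \tag{5}$$

Exchanging two consecutive entries of the list is an NNI move. With $h=\lfloor\ell/2\rfloor$, we go from $x$ to $\gamma x$ by $2\ell+1$ such moves, in three phases:

1. Move $C$ down past $D_1,\dots,D_h$.
2. Move $B$ to the top of the list.
3. Move $C$ to the bottom of the list.

The trees on this path are distinct. Call the endpoints of the phases *corners*. Choose a residue modulo $r$ uniformly at random, and retain only the corners and the trees whose position along the path has that residue. Consecutive retained trees differ by an SPR move of radius at most $r$. The shortened path has $L\le4+2\ell/r$ steps.

Put $\psi(\ell)=(1+\ell^2/N)^{-1}$ and $\Lambda=1+\sqrt N/r$. By (2), $\mathbb E[L/\psi(\ell)\mid\alpha,\beta]\lesssim\Lambda$. By the Cauchy–Schwarz inequality, the square of (5) is therefore

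$$\lesssim\Lambda\,\mathbb E\Bigl[\psi(\ell)\sum_{\text{steps }\{y,z\}}(f(y)-f(z))^2\Bigm|\alpha,\beta\Bigr].$$

In view of (4), the required inequality holds for a suitable constant $\Gamma_K$ and

$$\kappa(y,z)=\Gamma_K\Lambda\sum_{(\gamma,x)}\psi(\ell)\Pr\bigl(\{y,z\}\text{ is a step of the shortened path from }x\text{ to }\gamma x\bigr).$$

*The congestion.* Fix the skeleton, its move $\gamma$, and a tree $z$. If $z$ lies on one of the corresponding paths, then $B$ and $C$ can be read from $z$. They are the largest subtrees having the prescribed intersections with $[K]$. They hang from the path joining the root to a prescribed leaf of $A\cap[K]$.

Given the phase and $\ell$, one of $B,C$ has a known position in the list. This locates the list in $z$ and determines $x$. So for each $\ell$, the tree $z$ lies on at most three paths. When it is not a corner, it is retained with probability $1/r$.

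At the four corners, the numbers of entries between $B$ and $C$ are $\ell$, $\lceil\ell/2\rceil$, $\lfloor\ell/2\rfloor$ and $\ell$. So $z$ is a corner of at most six paths in all. A retained tree belongs to at most two steps of its path, and the number of choices of skeleton and move depends only on $K$. Hence

$$\sum_y\kappa(y,z)\lesssim_K\Lambda\Bigl(6+\frac3r\sum_{\ell\ge0}\psi(\ell)\Bigr)\lesssim\Lambda^2,$$

which proves (i). Finally, in each NNI move on a path, one of the three subtrees contains $A$ and another is $B$ or $C$. This proves (ii). ∎

**Lemma 5.** *Fix $K\ge3$ and $r\ge1$. For every $N\ge2$ there is a symmetric nonnegative matrix $\kappa_N$ on $\mathsf T_N$, supported on SPR moves of radius at most $r$ and satisfying (i) and (ii), such that for every $f$,*

$$\operatorname{Var}\mathbb E[f\mid\mathcal F_2]\le\mathcal E_{\kappa_N}(f)+2\varepsilon_K\operatorname{Var}\mathbb E[f\mid\mathcal F_{\min(K,N)}].$$

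*Proof.* Suppose $N\ge K$ and $\mathbb Ef=0$, and let $g=\mathbb E[f\mid\mathcal F_2]$. By Lemmas 3 and 4,

$$\|g\|^2=\bigl\langle\bar f-\mathbb E[\bar f\mid\beta],\,g\bigr\rangle+\bigl\langle\bar f,\,\mathbb E[g\mid\beta]\bigr\rangle\le\|g\|\Bigl(\mathcal E_\kappa(f)^{1/2}+\varepsilon_K^{1/2}\|\bar f\|\Bigr).$$

So we may take $\kappa_N=2\kappa$. If $3\le N<K$, Lemma 4 with $N$ in place of $K$ bounds $\operatorname{Var}f$ itself. If $N=2$, there is only one tree. ∎

### 4.3. Summing over the splits

We return to $\mathsf T_n$ and list the leaves in a uniform random order $\sigma=(\sigma_1,\dots,\sigma_n)$, independent of $T$. The $k$-skeleton now refers to the leaves $\sigma_1,\dots,\sigma_k$. For $1\le k<n$, let $S_k$ be the bag of the $k$-skeleton that contains $\sigma_{k+1}$, ordered by $\sigma$. Let $J_k$ consist of its first $\min(K-1,|S_k|)$ elements. The next lemma is an instance of backwards analysis (Seidel, 1993).

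**Lemma 6.** *Fix the tree, an index $j\ge2$, the leaf $u=\sigma_j$ and the set $W=\{\sigma_1,\dots,\sigma_{j-1}\}$. For $d\ge1$, the conditional expected number of $k$ for which $u$ is among the first $d$ elements of $S_k$ is at most $4+3\log d$.*

*Proof.* One such index is $k=j-1$. At any other, the bag of $u$ contains fewer than $d$ leaves of $W$, and the arrival of one of them splits it.

Stop when the bag of $u$ first contains fewer than $d$ leaves of $W$. These leaves then arrive in uniform order. Condition on the set of the first $i$ of them. Together with $*$, they determine a skeleton inside the stopped segment, and an edge $e$ of that skeleton whose bag contains $u$. The $i$th arrival split the bag of $u$ only if its parent in this skeleton is an endpoint of $e$. At most three leaves have this property, so the probability is at most $3/i$. Summing over $i<d$ gives the claim. ∎

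From now on, $K$ is an absolute constant so large that

$$2\varepsilon_K(4+3\log K)\le\tfrac12. \tag{6}$$

Identify the segment with bag $S_k$ with a tree in $\mathsf T_{|S_k|+1}$, by numbering $*$ first and the other leaves in the order $\sigma$. Suppose that trees $x,y$ have the same $k$-skeleton and bags and differ only in this segment, where they equal $x',y'$. Then set $\kappa^{\sigma,k}(x,y)=\kappa_{|S_k|+1}(x',y')$. For all other pairs set $\kappa^{\sigma,k}(x,y)=0$. The matrix

$$\bar\kappa=\mathbb E_\sigma\sum_{k=1}^{n-1}\kappa^{\sigma,k}$$

is symmetric and is supported on SPR moves of radius at most $r$.

**Lemma 7.** *For every $f$ on $\mathsf T_n$, we have $\operatorname{Var}f\le2\mathcal E_{\bar\kappa}(f)$.*

*Proof.* First fix $\sigma$, and let $\Delta_j=\mathbb E[f\mid\mathcal F_j]-\mathbb E[f\mid\mathcal F_{j-1}]$. Then $\operatorname{Var}f=\sum_{j\ge2}\mathbb E\Delta_j^2$.

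Condition on $\mathcal F_k$, and average $f$ over all segments except the one with bag $S_k$. This gives a function $f_k$ on $\mathsf T_{|S_k|+1}$. Applying Lemma 5 to it yields

$$\mathbb E[\Delta_{k+1}^2\mid\mathcal F_k]\le\mathcal E_{\kappa_{|S_k|+1}}(f_k)+2\varepsilon_K\,\mathbb E[H^2\mid\mathcal F_k]. \tag{7}$$

Here $H=\mathbb E[f\mid\mathcal H]-\mathbb E[f\mid\mathcal F_k]$, and $\mathcal H$ refines $\mathcal F_k$ by the skeleton and bags that $\{*\}\cup J_k$ determines inside that segment. By Jensen's inequality, the first term on the right of (7) has mean at most $\mathcal E_{\kappa^{\sigma,k}}(f)$.

For the second term, write

$$\mathbb E[H^2\mid\mathcal F_k]=\sum_{j>k}\mathbb E[H\Delta_j\mid\mathcal F_k].$$

If $\sigma_j\in S_k\setminus J_k$, then $H$ is determined by $\mathcal F_{j-1}$. If $\sigma_j\notin S_k$, then given $\mathcal F_{j-1}$, the variables $H$ and $\Delta_j$ depend on different segments and are independent. In both cases the $j$th term vanishes. The Cauchy–Schwarz inequality and the orthogonality of the increments now give

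$$\mathbb E[H^2\mid\mathcal F_k]\le\sum_{j:\,\sigma_j\in J_k}\mathbb E[\Delta_j^2\mid\mathcal F_k].$$

Let $R_j$ be the number of $k$ with $\sigma_j\in J_k$. Summing (7) over $k$, and averaging over $T$ and $\sigma$, we obtain

$$\operatorname{Var}f\le\mathcal E_{\bar\kappa}(f)+2\varepsilon_K\sum_{j\ge2}\mathbb E[R_j\Delta_j^2].$$

The increment $\Delta_j$ is determined by $T$, the leaf $\sigma_j$ and the *unordered* set $\{\sigma_1,\dots,\sigma_{j-1}\}$. Lemma 6 therefore gives $\mathbb E[R_j\Delta_j^2]\le(4+3\log K)\,\mathbb E\Delta_j^2$. By (6), the last term of the display is at most $\frac12\operatorname{Var}f$. ∎

*Proof of the upper bound in Theorem 1.* For every fixed tree, Lemma 6 with $d=n$ gives $\mathbb E_\sigma\sum_k|S_k|\lesssim n\log n$. By (i), the largest row sum $M$ of $\bar\kappa$ satisfies

$$M\lesssim n+\frac{n\log n}{r^2}.$$

Let $\mathbf P(x,y)=\bar\kappa(x,y)/(2M)$ for $x\ne y$, and put the remaining mass on the diagonal. Then $\mathbf P\in\mathcal P_{n,r}$, and Lemma 7 gives $\tau(\mathbf P)\le4M$. ∎

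### 4.4. The weighted NNI chain

**Lemma 8.** *If $r=1$, then $\bar\kappa(x,y)\lesssim w(x,y)$ for all NNI neighbors $x,y$.*

*Proof.* Let the three subtrees of the move have sizes $a\ge b\ge c$. Put $s=a+b+c$ and $q=ab+bc+ca$, so that $q/s\le2b$. Say that a subtree is *hit* by step $k$ if it contains one of $\sigma_1,\dots,\sigma_k$. Let $\nu$ be the first step by which two of the three are hit. For $k<\nu$, those not yet hit lie in a single bag $G_k$ of the $k$-skeleton of $x$.

Suppose $\kappa^{\sigma,k}(x,y)>0$. The move then takes place inside a segment, so $k<\nu$ and $S_k=G_k$. By (ii), at least two of the three subtrees are already hit or meet $J_k$. By (i), $\kappa^{\sigma,k}(x,y)\lesssim|G_k|$.

Condition on $\sigma_1,\dots,\sigma_k$ and on $\sigma_{k+1}\in G_k$, and write $m=|G_k|$. The order on $G_k$ is uniform. There are two cases.

- *No subtree is hit.* The probability that $J_k$ meets two of them is at most $2K^2q/m^2$. So the conditional mean of $\kappa^{\sigma,k}(x,y)$ is $\lesssim(q/s)(s/m)$. Here $s/m$ is the conditional probability that the first hit occurs at step $k+1$. These terms contribute $\lesssim q/s$ in total.
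- *One subtree is hit.* Let the other two have $u$ leaves together. The probability that $J_k$ meets them is at most $Ku/m$, and $u/m$ is the conditional probability that $\nu=k+1$. These terms contribute $\lesssim\mathbb E|G_{\nu-1}|$ in total.

Consequently,

$$\bar\kappa(x,y)\lesssim b+\mathbb E|G_{\nu-1}|. \tag{8}$$

Generate $\sigma$ by giving the leaves independent exponential arrival times of rate one. Let $t$ be the arrival time of $\sigma_\nu$, and let $U$ be the subtree that is hit first. Call a leaf *early* if it arrives before $t$. Given $t$ and $U$, the leaves outside the three subtrees are early independently with probability $1-e^{-t}$. The same holds inside $U$, conditioned on at least one leaf being early. In a fixed list of leaves of either kind, the initial run without an early leaf thus has mean length at most $1/(e^t-1)\le1/t$.

The bag $G_{\nu-1}$ has three parts.

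1. It contains the two subtrees other than $U$. Their expected total size is $2q/s\le4b$.
2. It may contain leaves outside the three subtrees. List all outside leaves in the order in which they branch off the path from the move to the root. Those in the bag belong to the initial run without an early leaf.
3. It contains the leaves of $U$ that do not descend from the most recent common ancestor of the early leaves of $U$. In a fixed planar drawing of $U$, these lie to the left of all early leaves or to the right of all of them.

Hence $\mathbb E|G_{\nu-1}|\le4b+3\,\mathbb E[1/t]$. A union bound over the three pairs of subtrees gives

$$\mathbb E\frac1t=\int_0^\infty\frac{\Pr(t<z)}{z^2}\,dz\le3\int_0^\infty\frac{\min(1,az)\min(1,bz)}{z^2}\,dz=3b\Bigl(2+\log\frac ab\Bigr).$$

Since $w(x,y)\ge\log\binom{a+b}b\ge b\log(1+a/b)$, the lemma follows from (8). ∎

*Proof of the upper bound in Theorem 2.* Lemmas 7, 8 and 1 give

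$$\operatorname{Var}f\lesssim\mathcal E_w(f)=12\log(n!)\,\mathcal E_{\mathbf P_w}(f).$$

Now apply (1). ∎

## 5. Discussion

We record two consequences. The lower bound in the first is the obstruction noted by Aldous (2003), and it shows that the reweighting gains a polynomial factor. The second determines the order of the spread constant (Alon, Boppana and Spencer, 1998) of the NNI graph.

**Corollary 1.** *Let $n\ge4$.*

*(a) The NNI chain with a uniform target satisfies $n^{3/2}\lesssim\tau(\mathbf P_{\rm u})\lesssim n^2$.*

*(b) Among real functions on $\mathsf T_n$ that change by at most one under each NNI move, the largest variance under the uniform distribution is of order $n\log n$.*

*Proof.* (a) For NNI neighbors, $\mathbf P_{\rm u}(x,y)=1/(4(n-2))$ and $w(x,y)\le n\log3$. Hence $\operatorname{Var}f\lesssim\mathcal E_w(f)\lesssim n^2\mathcal E_{\mathbf P_{\rm u}}(f)$.

For the lower bound, let $\ell$ be the depth of leaf 1. By (2), $\mathbb E\ell\sim\sqrt{\pi n}$ and $\operatorname{Var}\ell\sim(4-\pi)n$. A move changes $\ell$ by at most one, and at most $2\ell$ targets can change it. So $\mathcal E_{\mathbf P_{\rm u}}(\ell)\lesssim n^{-1/2}$, and (1) applies.

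(b) Such a function has $\mathcal E_{\mathbf P_w}(f)\le1/2$, so Theorem 2 gives the upper bound. A constant multiple of the real or imaginary part of $F$ in Lemma 2 attains this order. ∎

The results concern relaxation times of reversible chains for the uniform distribution. They do not determine the optimal total variation mixing time or the exact order of $\tau(\mathbf P_{\rm u})$, and they do not cover posterior distributions given sequence data. The constants produced by (6) are very large. For $r\ge2$ our chain is defined by an average over leaf orders, and a closed form like that of $\mathbf P_w$ would be of interest. The weights of $\mathbf P_w$ depend on only three subtree sizes. Since that chain is symmetric, it can serve as a Metropolis proposal without a Hastings correction.
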